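# Strategy-proof choice of intervals without peak-onlyness: arbitrary ranges and additive preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu (2026) shows that a strategy-proof rule for choosing an interval is a leftright scheme, provided that it reads only the agents' peaks. We remove this proviso and assume nothing about the range. On the full, the continuous, and the continuous additive single-peaked domains, every strategy-proof social choice function is a leftright scheme applied to the agents' best outcomes within its range. On the additive domain we determine exactly which ranges and schemes occur. The scheme must preserve the range, and whenever a rounded peak falls outside the range, each threshold between it and the nearest outcomes of the range must have a dictator. Both results hold in every dimension, for outcomes in a cube subject to acyclic precedence constraints, and describe the rules up to tie-breaking. For intervals we also obtain the exact condition on the other two domains.

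**Keywords:** Strategy-proofness; Single-peakedness; Additive preferences; Interval; Range constraints; Local dictatorship.

**JEL Classification:** D71

## 1 Introduction

A group has to fix the starting and ending times of an event. Each member has a favorite interval and likes an interval less as either endpoint moves away from it. These are the multidimensional single-peaked preferences of Barberà, Gul, and Stacchetti (1993), brought to intervals by Block (2010) and Farfel and Conitzer (2011). Yu (2026, Theorem 1) proves that the strategy-proof *peak-only* rules are the leftright schemes. Such a scheme applies a minmax scheme of Moulin (1980) to each endpoint, with intervals as fixed ballots. The anonymous case also appears in Miller (2026).

Peak-onlyness is a real restriction once some schedules are ruled out. The organizer may want to offer all schedules with whole-hour endpoints, or all those below a maximal duration. Neither set is the range of a leftright scheme. A participant whose peak is unavailable must weigh one endpoint against the other, and the peak does not reveal how.

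We allow any range and any use of the reported preferences. Theorem 1 shows that a strategy-proof rule is still a leftright scheme, now applied to the agents' best outcomes in the range. This holds on Yu's domain, on its continuous part, and on the much smaller domain of continuous additive preferences. It also holds for schedules with any number of dates. Yu's theorem is the peak-only case for two dates.

Our main result, Theorem 2, says which ranges and schemes are strategy-proof for additive preferences. The values attained by the coordinates form a grid, and each agent rounds her peak to that grid. A rounded peak outside the range is called a hole. The exact requirement is that the scheme preserve the range and that every threshold between a hole and the nearest outcomes of the range have a dictator. In higher dimensions, different coordinates may have different dictators.

For intervals and at least three outcomes, Theorem 3 turns this into inequalities on two fixed ballots, and also solves the two larger domains. The answers differ. With additive preferences, an anonymous rule can confine both endpoints to whole hours if every permitted start precedes every permitted end. On the larger domains, an anonymous rule with at least two agents, at least three outcomes, and no constant endpoint must be peak-only.

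Border and Jordan (1983) treat separable preferences under unanimity, and Le Breton and Weymark (1999) treat product ranges. Barberà, Massó, and Neme (1997), Barberà, Massó, and Serizawa (1998), and Nehring and Puppe (2007) admit non-Cartesian sets of outcomes, with peaks inside that set. The second of these papers presents its result as a partial answer to the question left open by Border and Jordan. For additive preferences on a cube, Theorem 2 covers every range, with unrestricted peaks.

The closest results on peaks outside the range are those of Barberà and Jackson (1994), for a line, and Barberà, Massó, and Neme (2005), for binary coordinates. With additive preferences, the latter split the range into factors, each of which is two-valued or dictatorial. Reffgen and Svensson (2012) study constrained ranges with finite, unordered coordinates. Our coordinates are ordered and may take infinitely many values, and a dictator may control only part of a coordinate. Dictators with such limited power also arise, for onto rules, in Schummer and Vohra (2002) and Chatterji and Zeng (2023).

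Section 2 sets out the model. Section 3 proves the representation. Section 4 determines the ranges and schemes, and then returns to intervals. Section 5 discusses the limits of the results.

## 2 The model

Let $A$ be a compact real interval that is not a singleton. Fix $m\ge1$ and a set $E$ of pairs $(k,l)$ with $1\le k<l\le m$. The set of outcomes is
$$Z=\{x\in A^m: x^k\le x^l\text{ for all }(k,l)\in E\}.$$
The *interval model* is $m=2$, $E=\{(1,2)\}$, and there we write $\mathcal I$ for $Z$. Other choices of $E$ give a cube, consecutive events, or nested intervals. The set $Z$ is compact and convex. It is closed under coordinatewise minima and maxima, and hence under the coordinatewise median $\operatorname{med}$ of three points.

Write $B(x,y)$ and $B(x,y,z)$ for the smallest axis-parallel box in $\mathbb R^m$ containing the listed points, and $\|\cdot\|$ for the $\ell_1$ norm. A complete and transitive preference on $Z$ is *single-peaked with peak $p\in Z$* if $y\succ z$ whenever $y,z\in Z$ are distinct and $y\in B(p,z)$. We consider three domains.

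- $\mathcal P$ consists of all single-peaked preferences. This is Yu's domain.
- $\mathcal C$ consists of those represented by a continuous loss $u$, where a smaller loss is better.
- $\mathcal A$ consists of those represented by an *additive loss* $u(x)=\sum_k u^k(x^k)$. Each $u^k:A\to\mathbb R$ is continuous, strictly decreasing up to $p^k$, and strictly increasing after it.

Throughout, $\mathcal D$ is one of these domains and $N=\{1,\dots,n\}$ is the set of agents. A social choice function is a map $F:\mathcal D^N\to Z$. A point $z$ written as a report stands for the loss $\|\cdot-z\|$. A subscript $S$ on a report means that every member of $S$ makes it.

### 2.1 Half-spaces and lemmata

A *half-space in coordinate $k$* is a set $\{w:w^k\le s\}$ or $\{w:w^k<s\}$, or the complement of one. It *separates* two points if it contains exactly one of them. It *splits* a set if it separates two points of that set. A half-space containing $x$ and $y$ contains $B(x,y)$. If $w\notin B(x,y)$, some closed half-space contains $x$ and $y$ but not $w$.

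For a closed half-space $H$ and $\eta>0$, define the *ramp*
$$\psi_{H,\eta}(w)=\min\{1,\operatorname{dist}(w,H)/\eta\}.$$
If a loss in $\mathcal A$ or $\mathcal C$ has its peak in $H$, adding a positive multiple of this ramp preserves its domain and its peak.

For a nonempty compact set $O$ and a point $p$, the *nearest points* of $O$ are
$$M(p,O)=\{x\in O:B(p,x)\cap O=\{x\}\}.$$
For $O\subseteq Z$, every best element of $O$ under a preference with peak $p$ lies in $M(p,O)$.

**Lemma 1.** *For distinct $x,y\in Z$ there is $k$ with $x^k\ne y^k$ such that replacing $x^k$ by $y^k$ gives a point of $Z$.*

*Proof.* If $y^k>x^k$ for some $k$, take the largest such $k$. Then $y^k\le y^l\le x^l$ for $(k,l)\in E$. Otherwise take the smallest $k$ with $y^k<x^k$. Then $x^j=y^j\le y^k$ for $(j,k)\in E$. No other constraint can fail. ∎

**Lemma 2.** *Let $O\subseteq Z$ be nonempty and closed.*

*(a) For every $p\in\mathbb R^m$ and $r\in O$, the box $B(p,r)$ meets $M(p,O)$.*

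*(b) If $p\in Z$ and $x\in M(p,O)$, some additive loss with peak $p$ has $x$ as its unique minimizer on $O$.*

*Proof.* For (a), minimize $\|\cdot-p\|$ on $O\cap B(p,r)$.

For (b), let $\delta^k(w)$ be the distance from $w^k$ to the segment joining $p^k$ and $x^k$. On $O$, the sum $\sum_k\delta^k$ vanishes only at $x$. Let $\Delta$ be the diameter of $Z$. By compactness, for each $j\ge1$ there is $\eta_j>0$ such that $\sum_k\delta^k(w)\ge\eta_j$ whenever $w\in O$ and $\|w-x\|\ge2^{-j}\Delta$. Put
$$u(w)=\|w-p\|+4\Delta\sum_{j\ge1}2^{-j}\sum_k\min\{1,\delta^k(w)/\eta_j\}.$$
The series converges uniformly, so $u$ is an additive loss with peak $p$. Given $w\in O\setminus\{x\}$, choose $j$ with $2^{-j}\Delta\le\|w-x\|\le2^{1-j}\Delta$. The $j$th term gives
$$u(w)\ge\|w-p\|+2\|w-x\|>\|x-p\|=u(x).\qquad\blacksquare$$

If $M(p,O)$ is a single point, we call it the *gate* of $p$ in $O$. By (a), a point of $O$ is the gate exactly when it lies in $B(p,r)$ for all $r\in O$. It is then the unique best element of $O$ under every preference with peak $p$.

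### 2.2 Leftright schemes and leftright rules

A *leftright scheme* has fixed ballots $D_S\in Z$, $S\subseteq N$, and is given by
$$C^k(x_1,\dots,x_n)=\min_{S\subseteq N}\ \max\bigl(\{D_S^k\}\cup\{x_i^k:i\in S\}\bigr).\tag{1}$$
We assume $D_T\le D_S$ for $S\subseteq T$. This loses nothing, since replacing $D_T$ by $\min_{S\subseteq T}D_S$ leaves (1) unchanged. The scheme maps $Z^N$ into $Z$, and we use the same formula on $(\mathbb R^m)^N$.

From (1),
$$C^k(x)\le s\iff D^k_{\{i:\,x_i^k\le s\}}\le s,\tag{2}$$
and likewise with strict inequalities. So whether $C(x)$ lies in a half-space $H$ depends only on the coalition $\{i:x_i\in H\}$. When it does lie in $H$, we say that this coalition *wins* $H$. Supersets of winning coalitions win, and $S$ wins $H$ exactly when $N\setminus S$ does not win $H^c$.

A half-space is *dictated by $d$* if its winning coalitions are those containing $d$. Its complement is then dictated by $d$ too. The *zone* of $d$ is the possibly empty box
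$$Q_d=\{w:D_{\{d\}}\le w\le D_{N\setminus\{d\}}\}.$$

**Lemma 3.** *(a) $C(x)\in B(x_i,C(y_i,x_{-i}))$ for all $x$, $i$, and $y_i$.*

*(b) All dictated half-spaces in one coordinate have the same dictator.*

*(c) For $a<b$, agent $d$ dictates all half-spaces in coordinate $k$ that separate the values $a$ and $b$ if and only if $D^k_{\{d\}}\le a$ and $b\le D^k_{N\setminus\{d\}}$.*

*(d) If $D^k_{\{d\}}\le x_d^k\le D^k_{N\setminus\{d\}}$, then $C^k(x)=x_d^k$.*

*Proof.* A half-space containing $x_i$ and $C(y_i,x_{-i})$ contains $C(x)$, because supersets of winning coalitions win. This gives (a). By (2), a coalition that wins a lower half-space wins every larger one, which gives (b). For (c), agent $d$ dictates $\{w^k\le s\}$ exactly when $D^k_{\{d\}}\le s<D^k_{N\setminus\{d\}}$, and dictates $\{w^k<s\}$ exactly when $D^k_{\{d\}}<s\le D^k_{N\setminus\{d\}}$. In (d), every term of the minimum in (1) is at least $x_d^k$, with equality for $S=\{d\}$. ∎

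Let $R\subseteq Z$ be nonempty and closed. Write $R^k$ and $R^J$ for its projections on a coordinate $k$ and on a set of coordinates $J$. The scheme is *adapted to $R$* if
$$D_S^k\in R^k,\qquad D_N^k=\min R^k,\qquad D_\varnothing^k=\max R^k$$
for all $S$ and $k$. Then $N$ wins every half-space that meets $R$, so reports in $R$ yield an outcome in the smallest box containing them.

The scheme *preserves* $R$ if $C(R^N)\subseteq R$. In that case the winning coalitions of a half-space $H$ that splits $R$ depend only on $H\cap R$.

Suppose $C$ is adapted to $R$ and preserves it. We call $F$ a *leftright rule with range $R$ and scheme $C$* if, at every profile,
$$F(\succsim)=C(x_1,\dots,x_n)\quad\text{for some }\succsim_i\text{-best elements }x_i\text{ of }R.$$
Tie-breaking is *private* if each $x_i$ depends only on $\succsim_i$.

## 3 Strategy-proof social choice functions

### 3.1 Strategy-proofness, option sets, and gates

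**Strategy-proofness.** For all $\succsim\in\mathcal D^N$, $i\in N$, and $\succsim_i'\in\mathcal D$, we have $F(\succsim)\succsim_i F(\succsim_i',\succsim_{-i})$.

In this section $F$ is strategy-proof with range $R$. The *option set* $O_S(\succsim_{-S})$ is the set of outcomes that coalition $S$ can produce, given the other reports.

This subsection treats peaks in the range, where the conclusion is familiar from Barberà, Massó, and Neme (1997) and Barberà, Massó, and Serizawa (1998). We give proofs because our range is arbitrary and only additive preferences may be available. They follow the option-set method of Barberà and Peleg (1990); see also Weymark (2008) and Chatterji and Sen (2011).

**Lemma 4.** *Fix a nonempty coalition $S$ and the reports outside it.*

*(a) If all members of $S$ report one preference, the outcome is best in $O_S$ for that preference.*

*(b) If they all report preferences with peak $z\in O_S$, the outcome is $z$.*

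*(c) $O_S$ is closed. In particular, $R$ is closed.*

*(d) If $z\in O_i$ and $p\in Z$, agent $i$ has an additive report with peak $p$ that gives an outcome in $B(p,z)$.*

*Proof.* Start from reports producing a given $z\in O_S$, and switch the members of $S$ one at a time. In (a), each switch weakly improves the outcome for the common preference. In (b), each switch leaves the outcome at $z$. If $z$ is in the closure of $O_S$, applying (a) to $\|\cdot-z\|$ gives $z\in O_S$. Part (d) follows from Lemma 2 applied to $O_i$. ∎

By (a) and (b), merging a coalition into one agent gives a strategy-proof function with the same range.

**Lemma 5.** *If every reported peak has a gate in $R$, then each peak $p_i$ has a gate in $O_i(\succsim_{-i})$.*

*Proof.* We use induction on $n$. The case $n=1$ is immediate.

Let $n=2$. We first show that $O_2(\succsim_1)=O_2(\succsim_1')$ when both preferences have peak $p_1$. The gate $\gamma$ of $p_1$ in $R$ lies in both sets, by Lemma 4(a) for $S=N$. Suppose $z\in O_2(\succsim_1)\setminus O_2(\succsim_1')$. By Lemma 4(d), some $\succsim_2$ with peak $z$ gives
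$$F(\succsim_1',\succsim_2)\in B(\gamma,z)\setminus\{z\}\subseteq B(p_1,z)\setminus\{z\}.$$
Since $F(\succsim_1,\succsim_2)=z$, agent 1 can manipulate. So $O_2$ depends only on $p_1$, and likewise $O_1$ depends only on $p_2$.

Suppose $y\ne z$ both lie in $M(p_1,O_1)$. Lemma 2 applied to $\{y,z\}$ gives $\succsim_2$ with peak $p_2$ that ranks them strictly. By Lemma 2(b), agent 1 can obtain either point against $\succsim_2$ by a report with peak $p_1$. Both are then $\succsim_2$-best in the same set $O_2$, a contradiction.

Let $n\ge3$ and $j\ne i$. Merge $i$ and $j$. By induction, $p_i$ and $p_j$ have gates in $O_{\{i,j\}}$. This set is the range of the two-agent function obtained by fixing the other reports, so the case $n=2$ applies. ∎

**Lemma 6.** *There is a leftright scheme $C$, adapted to $R$ and preserving it, such that $F(\succsim)=C(p_1,\dots,p_n)$ whenever all peaks $p_i$ lie in $R$.*

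*Proof.* By Lemma 5, on these profiles $F$ is a function $f:R^N\to R$ of the peaks, and $f(x)\in B(x_i,f(y_i,x_{-i}))$.

Let $H$ be a half-space containing $f(x)$, and change $x_i$ to $y_i$. If $y_i\in H$, the new outcome lies in $B(y_i,f(x))\subseteq H$. If $x_i\notin H$, the new outcome again lies in $H$, since $f(x)$ is between it and $x_i$. Thus whether $f(x)\in H$ depends only, and monotonically, on $\{i:x_i\in H\}$.

Fix $k$, and let $a,b\in R$ minimize and maximize coordinate $k$. Set $D_S^k=f^k(a_S,b_{N\setminus S})$. These numbers lie in $R^k$ and weakly decrease in $S$, with $D_N^k=a^k$ and $D_\varnothing^k=b^k$. By the previous paragraph, $f$ satisfies (2) for $a^k\le s<b^k$. Hence $f$ agrees on $R^N$ with the map $C$ defined by (1).

It remains to check $D_S\in Z$. For $(k,l)\in E$, let $a\in R$ minimize coordinate $l$ and let $b\in R$ maximize coordinate $k$. Put $y=C(a_S,b_{N\setminus S})\in R$. As $C$ is nondecreasing, $D_S^k\le y^k\le y^l\le D_S^l$. ∎

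### 3.2 The leftright rule

The next lemma handles peaks outside the range.

**Lemma 7.** *Let $\succsim\in\mathcal D$ have a unique best element $x$ in $R$. Fix $i$ and $y_{-i}\in R^{N\setminus\{i\}}$. Then $y=C(x,y_{-i})$ is the unique $\succsim$-best element of $O=\{C(v,y_{-i}):v\in R\}$.*

*Proof.* By Lemmas 4(b) and 6, $O$ is the option set of $i$ against any reports with peaks $y_{-i}$. So it has a best element. Suppose $w\ne y$ is one.

Let $p$ be the peak of $\succsim$. Since $w\succsim y$, we have $y\notin B(p,w)$. Choose a closed half-space $H$ containing $p$ and $w$ but not $y$. By Lemma 3(a), $y\in B(x,w)$, so $x\notin H$. Since $y\notin H$, the coalition
$$S=\{i\}\cup\{j\ne i:y_j\notin H\}$$
wins $H^c$.

*Step 1: we may assume that all best elements of $O$ lie in $H$.* On $\mathcal P$, break the ties of $\succsim$ in favor of $H$. On $\mathcal A$ or $\mathcal C$, add $\varepsilon\psi_{H,\eta}$ to the loss, where $\eta<\operatorname{dist}(x,H)$. This term is constant near $x$, so for small $\varepsilon>0$ the point $x$ remains uniquely best in $R$. In both cases the domain and the peak are preserved, and $w$ becomes strictly better than all of $O\setminus H$.

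*Step 2: if all members of $S$ report $\succsim$, the outcome lies outside $H$.* If $S=N$, the outcome is $x$. Otherwise let $T=N\setminus S$. The set
$$O_T(x_S)=\{C(x_S,z_T):z\in R\}$$
is compact and contains $x$. It misses $H$, because $S$ wins $H^c$.

Take an additive loss with peak $p$ and unique minimizer $x$ on $R$. Add to it a large multiple of a ramp for $H$ that equals 1 on $O_T(x_S)$. Under the resulting loss $u$, the point $x$ is uniquely best in $O_T(x_S)$, but worse than every point of $H\cap Z$.

Lemma 4(a) gives $F(x_S,u_T)=x$. Since $x$ is uniquely $\succsim$-best in $R$, it also gives $F(\succsim_S,u_T)=x$. Hence $x$ minimizes $u$ on $O_T(\succsim_S)$, and so this option set misses $H$.

*Step 3.* Let all members of $S$ report $\succsim$, and let each $j\notin S$ report $y_j$. By Step 2 the outcome is in $H^c$. One at a time, give each $j\in S\setminus\{i\}$ a preference with peak $y_j$. By Lemma 4(d), it can be chosen so that the new outcome lies between $y_j$ and the previous outcome. The outcome therefore stays in $H^c$. The final outcome is $\succsim$-best in $O$, contrary to Step 1. ∎

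**Theorem 1.** *On each of $\mathcal A$, $\mathcal C$, and $\mathcal P$, every strategy-proof social choice function is a leftright rule.*

*Proof.* Take $C$ from Lemma 6. By Lemma 4(a), every preference in $\mathcal D$ has a best element in $R$.

First suppose that each agent has a unique best element $x_i$. We use induction on the number of peaks outside $R$, starting from Lemma 6. If the peak of $i$ is outside $R$, then Lemma 4(b) and the induction hypothesis show that her option set is $\{C(v,x_{-i}):v\in R\}$. Lemma 7 gives $F(\succsim)=C(x)$.

Now take any profile, with outcome $z$. On $\mathcal P$, break each agent's ties in turn by a linear order on $Z$ that puts $z$ first. The outcome stays $z$. Each agent now has a unique best element of $R$, which was also best originally, so the first case applies.

On $\mathcal A$ or $\mathcal C$, fix $\varepsilon>0$ and let $u_1$ be the loss of agent 1. By Lemma 2(b), take an additive loss $s$ with the same peak and with unique minimizer $z$ on her option set. For small $\lambda>0$, a minimizer $x_1$ of $u_1+\lambda s$ on $R$ is within $\varepsilon$ of a minimizer of $u_1$ on $R$. Take an additive loss $s'$ with the same peak and with unique minimizer $x_1$ on $R$.

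Replace $u_1$ by $u_1+\lambda s+\mu s'$, with $\mu>0$. Now $x_1$ is uniquely best in $R$. For small $\mu$ the outcome moves by less than $\varepsilon$, because $z$ uniquely minimizes $u_1+\lambda s$ on the compact option set.

Repeat this for the other agents, each time using the current outcome. We obtain $\|C(x)-z\|<n\varepsilon$, with each $x_i$ within $\varepsilon$ of an originally best element. Let $\varepsilon\to0$, and use the compactness of the sets of best elements and the continuity of $C$. ∎

**Corollary 1.** *On each of the three domains, a strategy-proof function is peak-only if and only if every $p\in Z$ has a gate in its range. It is then a leftright scheme applied to the peaks.*

*Proof.* By Lemmas 2(b) and 4(a), each point of $M(p,R)$ is chosen at some profile where all peaks equal $p$. So peak-onlyness forces a gate. Conversely, a gate of $p$ is its coordinatewise projection on $B(D_N,D_\varnothing)$. Projecting the reports on this box does not change (1), so Theorem 1 gives $F(\succsim)=C(p_1,\dots,p_n)$. ∎

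Together with Lemma 3(a), this contains Theorem 1 of Yu (2026).

## 4 Ranges and local dictators

Call $(R,C)$ *admissible on $\mathcal D$* if some leftright rule on $\mathcal D$ with range $R$ and scheme $C$ is strategy-proof. By Theorem 1, it remains to find the admissible pairs.

### 4.1 Tight pairs

In this subsection $(R,C)$ is admissible on $\mathcal D$. Distinct points $x,v\in R$ form a *tight pair* if, for all $i$ and $y_{-i}\in R^{N\setminus\{i\}}$,
$$C(v,y_{-i})=v\ \Longrightarrow\ C(x,y_{-i})\in\{x,v\},$$
and the same holds with $x$ and $v$ exchanged. Tight pairs play a role like that of connected alternatives in Aswal, Chatterji, and Sen (2003).

Given a tight pair, start with all agents at $v$ and switch some of them to $x$, one at a time. By tightness and Lemma 3(a), the outcome stays in $\{x,v\}$. Hence all half-spaces containing $x$ but not $v$ have the same family $W(x,v)$ of winning coalitions. We call the pair *dictated* if these half-spaces are dictated.

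**Lemma 8.** *(a) A tight pair $x,v$ is dictated if $B(x,v)$ contains a third point of $R$.*

*(b) If three points are pairwise tight, all three pairs are dictated.*

*Proof.* (a) Let $a$ be the third point. Take a minimal $S\in W(x,v)$ and $i\in S$. Let $S\setminus\{i\}$ report $a$ and $N\setminus S$ report $v$.

If $i$ reports $v$, every half-space containing $x$ but not $v$ is lost, so the outcome is $v$. If $i$ reports $x$, then $S$ wins a half-space containing $x$ and $a$ but not $v$. By tightness the outcome is then $x$. Some half-space contains $x$ but neither $a$ nor $v$, so $\{i\}\in W(x,v)$.

By symmetry, $\{j\}\in W(v,x)$ for some $j$. This means $N\setminus\{j\}\notin W(x,v)$. Thus $i=j$, and this agent is a dictator.

(b) A half-space that splits the triple separates two of its three pairs. So if one pair is dictated, all are. If the median of the triple lies in $R$, it is a third point in the box of some pair, and (a) applies.

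Suppose the median is not in $R$. Then no point of the triple $x,y,z$ is between the other two, so each is separated from both others by one half-space. Hence $W(x,y)=W(x,z)$. Call this family $W_x$, and define $W_y$ and $W_z$ likewise. For any two of the three families, $S$ belongs to one exactly when $N\setminus S$ does not belong to the other. So they are all the same family, which contains exactly one of $S$ and $N\setminus S$ for each $S$.

If this family has no dictator, a minimal winning coalition has at least two members. Splitting it in two and adding its complement partitions $N$ into three losing coalitions. When these report $x$, $y$, and $z$, the outcome is the median. This contradicts $C(R^N)\subseteq R$. ∎

An additive loss need not be able to put two prescribed nearest points jointly ahead of all others. The next lemma finds enough pairs for which a limit of additive losses does so.

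**Lemma 9.** *Let $p\in Z$, $x\in M(p,R)$, and $r\in R$. Let $H$ be a closed half-space containing $p$ and $r$ but not $x$. Then $x$ forms a tight pair with some*
$$v\in M(p,R)\cap H\cap B(p,x,r).$$

*Proof.* For a box $Q$, let $V_Q(w)$ count how many of its $2m$ defining inequalities $w$ violates. Put $Q=B(p,x,r)$. Choose $v$ minimizing $V_{B(p,x)}$ on $R\cap H\cap Q$. Replacing $v$ by a point of $R\cap B(p,v)$ keeps it in this set and does not raise the count. So by Lemma 2(a) we may take $v\in M(p,R)$.

With $L=2m+1$, define
$$U_0=L^2V_Q+LV_{B(p,x)}+V_{B(p,v)}.$$
This function orders the three counts lexicographically. Therefore $x$ is its unique minimizer on $R$, and $v$ is its unique minimizer on $R\cap H$. It follows that the minimizers on $R$ of
$$U=U_0+\bigl(U_0(v)-U_0(x)\bigr)\mathbf 1_{H^c}$$
are exactly $x$ and $v$.

We can write $U=\sum_jc_j\mathbf 1_{H_j^c}$, a finite sum with $c_j>0$ and closed half-spaces $H_j$ containing $p$. Let $U_\eta=\sum_jc_j\psi_{H_j,\eta}$, which increases pointwise to $U$ as $\eta\downarrow0$. Each $w\in R$ has a neighborhood on which $U_\eta\ge U(w)$ for all small $\eta$. By compactness, $U_\eta\ge U(x)$ on $R$ for all small $\eta$. Both $x$ and $v$ then minimize $U_\eta$ on $R$.

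Suppose $C(v,y_{-i})=v$, and put $y=C(x,y_{-i})$. Let $s$ be an additive loss with peak $p$ and unique minimizer $x$ on $R$. For $\varepsilon>0$, the loss $U_\eta+\varepsilon s$ has the same properties. An agent $i$ with this loss obtains $y$ and could obtain $v$, so
$$(U_\eta+\varepsilon s)(y)\le(U_\eta+\varepsilon s)(v).$$
Letting $\varepsilon$ and $\eta$ tend to zero gives $U(y)\le U(v)$. Hence $y\in\{x,v\}$. Since $v\in M(p,R)$, the same argument applies with $x$ and $v$ exchanged. ∎

**Lemma 10.** *Let $x,v$ be a tight pair that is not dictated, and let $J$ be the set of coordinates in which they differ.*

*(a) For every $r\in R$, $\operatorname{med}(x,v,r)\in\{x,v\}$. In particular, no value in $R^k$ lies strictly between $x^k$ and $v^k$.*

*(b) If $|J|\ge2$, then $R^J=\{x^J,v^J\}$.*

*Proof.* (a) By Lemma 8(a), $B(x,v)\cap R=\{x,v\}$. Suppose $\mu=\operatorname{med}(x,v,r)\notin\{x,v\}$. By Lemma 1, move one coordinate $k$ of $x$ to its value in $\mu$, obtaining $q\in Z$. Then
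$$q\in B(x,v)\cap B(x,r),\qquad q\notin\{x,v\}.$$
It follows that $x,v\in M(q,R)$. Also $v\notin B(q,r)$, since otherwise $v\in B(x,r)$ and $\mu=v$. Assume $q^k<x^k$, the other case being symmetric. Then $v^k,r^k\le q^k$.

Apply Lemma 9 at peak $q$ to $v$ and $r$, with a closed half-space containing $q$ and $r$ but not $v$. It gives $z\in M(q,R)\cap B(q,v,r)$ that is tight with $v$. Note that $z^k\le q^k<x^k$.

Apply Lemma 9 again at peak $q$, now to $x$ and $z$, with the half-space $\{w^k\le q^k\}$. The resulting partner of $x$ lies in
$$B(q,x,z)\cap\{w^k\le q^k\}=B(q,z),$$
so it is $z$. Thus $x,v,z$ are pairwise tight, and Lemma 8(b) gives a contradiction.

(b) By (a), $R$ splits into $R_x$ and $R_v$ according to the value of the median. In every coordinate of $J$, points of $R_x$ lie at or beyond $x$ as seen from $v$, and symmetrically for $R_v$. If the claim fails, we may assume that some $r\in R_x$ has $r^J\ne x^J$.

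There are $p\in Z$ and distinct $k,l\in J$ such that $p^k$ is strictly between $x^k$ and $v^k$, while $p^l$ and $r^l$ are strictly beyond $x^l$. To find them, distinguish two cases.

- If $r^k=x^k$ for some $k\in J$, choose $l\in J$ with $r^l\ne x^l$. Take $p=r+\varepsilon(v-r)$ for small $\varepsilon>0$.
- Otherwise, travel from $r$ to $v$ one coordinate at a time, using Lemma 1 and convexity. Stop during the first move of a coordinate $k\in J$, strictly between $x^k$ and $v^k$. Any other $l\in J$ will do.

Choose $x'\in M(p,R)\cap B(p,r)$. Its $l$th coordinate is strictly beyond $x^l$, so $x'\in R_x$. Let $H$ be the closed half-space bounded by $w^k=p^k$ that contains $v$. Lemma 9 gives $v'\in R\cap H=R_v$ that is tight with $x'$. Since $H$ separates both pairs, the pair $x',v'$ is not dictated. But $x^l$ lies strictly between their $l$th coordinates, contrary to (a). ∎

### 4.2 Additive preferences and local dictatorship

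Let $R\subseteq Z$ be nonempty and closed. Two nonconstant coordinates $k\ne l$ are *twins* if $R^{\{k,l\}}$ has exactly two points, so that they record the same binary decision. Twins fall into classes. These classes, together with the remaining single coordinates, are the *blocks*. The *grid* of $R$ is
$$G=\prod_{\text{blocks }J}R^J.$$
It contains $R$ and is closed under medians. Without twins it is simply $\prod_kR^k$.

A *rounded peak* is a point of $M(p,G)$ for some $p\in Z$. Without twins, this means that each $p^k$ is rounded up or down to the next value in $R^k$, and is left alone if it is already in $R^k$. A *hole* is a rounded peak outside $R$. A hole need not belong to $Z$. If $Z$ is a cube, the holes are the points of $G\setminus R$.

**Local dictatorship.** For every hole $g$ and every $x\in M(g,R)$, each half-space separating $g$ from $x$ is dictated.

**Theorem 2.** *Let $R\subseteq Z$ be nonempty and closed, and let $C$ be a leftright scheme adapted to $R$ and preserving it. Then $(R,C)$ is admissible on $\mathcal A$ if and only if it satisfies local dictatorship. In that case every private tie-breaking gives a strategy-proof rule on $\mathcal A$.*

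*Proof.* *Necessity.* Let $g\in M(p,G)$ be a hole, with $p\in Z$. We first claim:

$(*)$ For each closed half-space $H$ containing $g$, there is a closed half-space $H'$ containing $p$ with $H'\cap G=H\cap G$.

This is clear if $G\subseteq H$. Otherwise assume, by symmetry, that $H=\{w^k\le s\}$. If $k$ has no twin, then $g\in M(p,G)$ implies that no value of $R^k$ lies in $(s,p^k]$. Take $H'=\{w^k\le\max(s,p^k)\}$. If $k$ has a twin, let $g'$ be $g$ with the block of $k$ switched to its other value. Since $g'\notin B(p,g)$, some closed half-space $H'$ contains $p$ and $g$ but not $g'$. It cuts $G$ as $H$ does. This proves $(*)$.

Let $x\in M(g,R)$. Each other point of $R$ is excluded by a closed half-space containing $g$ and $x$. By $(*)$, it is also excluded by one containing $p$ and $x$. Thus $x\in M(p,R)$.

Now let $H$ be a half-space containing $g$ but not $x$. We may assume it is closed: there are finitely many ballots, so an open half-space has the same winning coalitions as a slightly smaller closed one. As $g\in G$, the half-space $H$ meets $R$. By $(*)$ and Lemma 9, $x$ is tight with some $v\in R\cap H$.

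Suppose $H$ is not dictated. By Lemma 10, $x$ and $v$ differ in a single block, where they take consecutive values. So $B(x,v)\cap G=\{x,v\}$. The point $\operatorname{med}(g,x,v)$ lies in this set and in $H$, and therefore equals $v$. Then $v\in B(g,x)$, contrary to $x\in M(g,R)$.

*Sufficiency.* Let agent $i$ have an additive loss $u$ with peak $p$, and let $x$ be any minimizer of $u$ on $R$. Fix the other agents' selected points $y_{-i}$ in $R$. Put $y=C(x,y_{-i})$, and let $z=C(v,y_{-i})$ for some $v\in R$. It suffices to show $u(y)\le u(z)$.

Choose a set $K$ containing one coordinate from each block. On $G$ we can write $u(w)=\sum_{k\in K}h^k(w^k)$. Each $h^k$ is continuous on $R^k$ and satisfies
$$h^k(b)<\max\{h^k(a),h^k(c)\}\quad\text{for }a<b<c\text{ in }R^k.$$
For a block of twins this inequality is vacuous.

Choose a minimizer $g$ of $u$ on $G$, with $g^k=x^k$ whenever $x^k$ minimizes $h^k$. Then $g\in M(p,G)$. If $b,c\in R^k$ and $b$ lies between $g^k$ and $c$, then $h^k(b)\le h^k(c)$. This is strict when $b\ne c$ and $c$ is not a minimizer. Hence any other point of $R\cap B(g,x)$ would be strictly better than $x$, and so $x\in M(g,R)$.

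Choose $\bar z\in M(g,R)\cap B(g,z)$. Let $\bar x\in R$ be the value of $C$ when $i$ reports $\bar z$ and everyone else reports $x$. We claim that, for each $k\in K$,
$$h^k(\bar x^k)+h^k(y^k)\le h^k(x^k)+h^k(z^k).\tag{3}$$

If $g\in R$, then $g=x=\bar z$. Otherwise $g$ is a hole. In either case, by local dictatorship and Lemma 3(b), all half-spaces in coordinate $k$ that split $\{g,x,\bar z\}$ are dictated by one agent.

*Case 1: such half-spaces exist and their dictator is $i$.* Lemma 3(c,d) gives $\bar x^k=\bar z^k$ and $y^k=x^k$. As $\bar z^k$ lies between $g^k$ and $z^k$, (3) holds.

*Case 2: there are none, or their dictator is another agent.* Then $\bar x^k=x^k$ and $y^k=C^k(g,y_{-i})$. By Lemma 3(a), $y^k$ lies between $g^k$ and $z^k$. Again (3) holds.

Summing gives $u(\bar x)+u(y)\le u(x)+u(z)$. Since $u(\bar x)\ge u(x)$, we conclude that $u(y)\le u(z)$. ∎

Different coordinates can have different dictators. For example, let $Z=A^4$ and $R=R'\times R'$ for any nonempty closed $R'\subseteq A^2$. One agent may choose the first factor and another the second.

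### 4.3 The interval model

In the interval model one dictator suffices, and preservation of the range becomes automatic. If $|R|\le2$, every adapted scheme preserving $R$ is admissible on all three domains, by Lemma 3(a). We therefore assume $|R|\ge3$, so that $G=R^1\times R^2$.

**Theorem 3.** *Let $R\subseteq\mathcal I$ be closed with $|R|\ge3$, and let $C$ be a leftright scheme adapted to $R$.*

*(a) The pair $(R,C)$ is admissible on $\mathcal A$ if and only if some agent $d$ has $M(g,R)\subseteq Q_d$ for every hole $g$.*

*(b) It is admissible on $\mathcal D\in\{\mathcal C,\mathcal P\}$ if and only if every preference in $\mathcal D$ has a best element in $R$ and one of the following holds:*

- *one endpoint is constant on $R$;*
- *some agent $d$ has $M(p,R)\subseteq Q_d$ for every $p\in\mathcal I$ without a gate in $R$.*

*In each admissible case, every private tie-breaking gives a strategy-proof rule.*

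*Proof.* Let $g\in G\setminus R$. Each coordinate of $g$ is attained in $R$. So by Lemma 2(a), $M(g,R)$ contains points $a$ and $b$ that differ from $g$ only in the first and only in the second coordinate, respectively. In particular, $g$ has no gate, and every box containing $M(g,R)$ contains $g$.

Either condition involving $Q_d$ implies that $C$ preserves $R$. Indeed, suppose $y=C(x)\notin R$ with $x\in R^N$. Then $y\in G\cap\mathcal I$ is a hole without a gate, so $y$ and $M(y,R)$ lie in $Q_d$. Take $z\in M(y,R)\cap B(y,x_d)$. A half-space containing $z$ but not $y$ contains $x_d$ and is dictated by $d$. It must therefore contain $C(x)=y$, a contradiction.

(a) The condition implies local dictatorship by Lemma 3(c), so Theorem 2 gives sufficiency.

Conversely, let the pair be admissible, and take a hole $g$ with $a,b$ as above. By Theorem 2, the two coordinates have dictators $d_1$ and $d_2$. By Lemma 3(b), these do not depend on $g$. If $d_1\ne d_2$, let $d_1$ report $b$ and everyone else report $a$. The outcome is $g\notin R$, which is impossible. So $d_1=d_2=d$, and Lemma 3(c) gives $M(g,R)\subseteq Q_d$.

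(b) *Sufficiency.* Let agent $i$ have peak $p$ and selected best element $x$. Let $y=C(x,y_{-i})$, and let $z$ be another outcome she can obtain. Then $y\in B(x,z)$.

If one endpoint is constant, then $R=G$ and $C$ preserves $R$. The three points lie on an axis-parallel line, so $y$ belongs to $B(p,x)$ or to $B(p,z)$. In the first case $y=x$. In both cases $y\succsim_i z$.

Now assume the second condition. If $p$ has a gate, the gate is $x$, and $y\in B(x,z)\subseteq B(p,z)$. If $p$ has no gate and $i=d$, then $y=x$. If $p$ has no gate and $i\ne d$, choose $\bar z\in M(p,R)\cap B(p,z)$. All half-spaces separating $x$ from $\bar z$ are dictated by $d$. Hence
$$y=C(\bar z,y_{-i})\in B(\bar z,z)\subseteq B(p,z).$$

*Necessity.* Best elements exist by Lemma 4(a). Assume that neither endpoint is constant. We first prove:

$(**)$ Let $p\in\mathcal I$ and $x\in M(p,R)$, and let $H$ be a closed half-space containing $p$ but not $x$. If an option set $O=\{C(v,y_{-i}):v\in R\}$, with all $y_j\in R$, is split by $H$, then $x\in O$.

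Suppose $x\notin O$. By Lemma 3(a), $y=C(x,y_{-i})$ lies outside $H$. Take $w\in O\cap H$. By Lemma 2(b), there are additive losses $u_1,u_2$ with peak $p$ such that $x$ uniquely minimizes $u_1$ on $R$ and $u_2(w)<u_2(y)$. Shift and scale them so that $u_1(x)=0$, $u_2>0$ everywhere, and $u_1>u_2$ on the compact set $O$. Then $\min\{u_1,u_2\}$ is a continuous single-peaked loss. It has unique minimizer $x$ on $R$ and ranks $w$ above $y$. This contradicts Lemma 7 and proves $(**)$.

Let $p$ have no gate, and let $x\in M(p,R)$. Choose a closed half-space $H$ containing $p$ and another point of $M(p,R)$, but not $x$. We show that $H$ is dictated.

Suppose it is not. By Lemmas 9 and 10 and $|R|\ge3$, some $v\in R\cap H$ differs from $x$ in a single coordinate $k$, and $R^k$ has a gap between $x^k$ and $v^k$. Let $l$ be the other coordinate, and take $r\in R$ with $r^l\ne x^l$. For small $\varepsilon>0$, the point
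$$\bar p=(1-\varepsilon)\tfrac{x+v}{2}+\varepsilon r$$
has its $k$th coordinate inside the gap. Choose $\bar x\in M(\bar p,R)\cap B(\bar p,r)$. Then $\bar x^l\ne x^l$, say $\bar x^l>x^l$.

Let $\bar H$ be the closed half-space bounded by $w^k=\bar p^k$ that excludes $\bar x$. It partitions $R$ as $H$ does, so it is not dictated. Lemmas 9 and 10 give $\bar v\in R\cap\bar H$ with $\bar v^l=\bar x^l$.

Call $i$ pivotal if some $S$ wins $H$ while $S\setminus\{i\}$ does not. For such an agent, place the others at $\bar x$ and $\bar v$ so that exactly $S\setminus\{i\}$ lies in $H$. By $(**)$, agent $i$ can obtain $x$. So $\{i\}$ wins $\{w^l\le x^l\}$. Exchanging the two pairs shows that $\{i\}$ also wins $\{w^l\ge\bar x^l\}$.

Two different agents cannot each win one of two disjoint half-spaces alone. Thus only one agent is pivotal, and $H$ is dictated after all.

Let $d$ be its dictator. Then $H$ splits every option set of $d$ against reports in $R$. By $(**)$ and Lemma 3(a), $C(x,y_{-d})=x$ for all such reports. Placing the other agents at the maximum and then at the minimum of a coordinate $k$ gives
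$$\max\{x^k,D^k_{\{d\}}\}=x^k=\min\{x^k,D^k_{N\setminus\{d\}}\}.$$
Hence $x\in Q_d$. By Lemma 3(d), distinct points cannot lie in the zones of distinct agents. Each $M(p,R)$ under consideration has at least two points, so one agent serves for all of them. ∎

**Example 1.** Let $A=[0,10]$ and $n\ge2$. Exclude the intervals that start in $(2,3)$ and end in $(7,8)$. Set $D_N=(0,0)$ and $D_\varnothing=(10,10)$. For other coalitions, set $D_S=(2,7)$ if $1\in S$, and $D_S=(3,8)$ otherwise. Each excluded interval has four nearest points, all in $Q_1=[2,3]\times[7,8]$. With private tie-breaking, the rule is strategy-proof on $\mathcal P$. It is neither peak-only nor dictatorial.

**Example 2.** Let $A=[0,L]$ for an integer $L\ge1$, and let $R$ consist of all intervals with integer endpoints. The peak $(j+\frac12,j+\frac12)$ can be rounded to the hole $(j+1,j)$, whose nearest points are $(j,j)$ and $(j+1,j+1)$. So one agent's zone contains $(0,0)$ and $(L,L)$, and hence all of $R$. Even with additive preferences, every strategy-proof rule with this range is dictatorial.

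### 4.4 Anonymity

**Anonymity.** Permuting the agents' reports does not change the outcome.

**Corollary 2.** *Consider the interval model with $n\ge2$ and a closed set $R\subseteq\mathcal I$ with $|R|\ge3$.*

*(a) The set $R$ is the range of an anonymous strategy-proof function on $\mathcal A$ if and only if $R=(R^1\times R^2)\cap\mathcal I$ and every $t$ with $\min R^2<t<\max R^1$ belongs to both $R^1$ and $R^2$.*

*(b) If neither endpoint is constant on $R$, every anonymous strategy-proof function on $\mathcal C$ or $\mathcal P$ with range $R$ is peak-only.*

*Proof.* Under anonymity, the ballots constructed in Lemma 6 depend only on $|S|$. All zones then coincide, so by Lemma 3(d) they contain at most one point. Theorem 3(b) and Corollary 1 give (b).

In (a), Theorem 3(a) shows that there can be no holes. Conversely, if there are none, take the coordinatewise minimum of the agents' best elements, with one private tie-breaking common to all agents. This rule is anonymous, and it is strategy-proof by Theorem 3(a).

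It remains to identify the ranges without holes. Every point of $G\cap\mathcal I$ is a rounded peak. So there are no holes exactly when $R=G\cap\mathcal I$ and all rounded peaks lie in $\mathcal I$.

For $\min R^2<t<\max R^1$, round $(t,t)$ up in the first coordinate and down in the second. The result lies in $\mathcal I$ only if $t\in R^1\cap R^2$. Conversely, suppose all such $t$ lie in both sets, and let $g\in M(p,G)$ have $g^1>g^2$. Both sets then contain the interval $(g^2,g^1)$. This forces $p^1\ge g^1>g^2\ge p^2$, so $p\notin\mathcal I$. ∎

Yu (2026, Theorem 2) shows that the anonymous, strategy-proof, peak-only rules are the generalized median schemes. Part (b) derives the peak-onlyness assumed there, whenever both endpoints vary and there are at least three outcomes. Part (a) shows that this fails on $\mathcal A$. For instance, $R=\{8,9,10\}\times\{16,17,18\}$ supports anonymous strategy-proof voting on $\mathcal A$, but not on $\mathcal C$ or $\mathcal P$.

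## 5 Concluding remarks

The leftright formula survives without peak-onlyness or any assumption on the range (Theorem 1). Restricting the range may, however, require local dictators. Theorem 2 locates them for additive preferences in every dimension, and Theorem 3 does so on all three domains for intervals.

### 5.1 Ties

A pair $(R,C)$ determines the rule whenever all agents have unique best elements in $R$. At other profiles, Theorem 1 confines the outcome to the values of $C$ at best elements. Theorems 2 and 3 show that private tie-breaking is strategy-proof. We have not classified tie-breaking that depends on the other agents' reports.

### 5.2 Other domains

The proof of Lemma 4 works on every domain between $\mathcal A$ and $\mathcal P$. A strategy-proof function on such a domain therefore keeps its range when restricted to $\mathcal A$, and the scheme of this restriction must satisfy local dictatorship. Theorem 3 shows that this condition need not be sufficient beyond $\mathcal A$.

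Domains smaller than $\mathcal A$, such as quadratic losses, are not covered, because Lemma 2(b) can fail on them. Already on a line, symmetric preferences admit further strategy-proof rules (Massó and Moreno de Barreda, 2011).
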